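# Total variation minimization as a summation method for Fourier series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the reconstruction of an arbitrary one dimensional signal of length $N$ from its Fourier coefficients of frequency at most $M$ by total variation minimization. Without assuming sparsity or separation, we ask whether the $\ell^p$ norm of the reconstruction is controlled by that of the signal. The answer depends on the arithmetic of the sampling rate. If $2M/N=a/q$ in lowest terms, the worst amplification factor is of order $1$ for $p<q$, of order $\log N$ for $p=q$, and of order $N^{1/q-1/p}$ for $p>q$. In particular, $1/2$ is the only fixed rate at which the method is unbounded in $\ell^2$. Away from the positive fractions with denominator at most $p$, the error is bounded by the modulus of continuity of the signal, uniformly in $N$. Finally, for functions on the circle, the reconstructions converge in $L^p$ for every $f\in L^p$ with $1\le p<\infty$, obey Dini's test, and have Lebesgue constant of exact order $\log M$.

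## 1 Introduction

This paper examines how total variation minimization behaves on signals which are not gradient sparse. The method was analysed for random Fourier samples by Candès, Romberg and Tao [4]. Poon [12] proved that it is stable to inexact sparsity, and that low frequencies suffice when the jumps are far apart. We recall the deterministic case of the latter result.

Let $\mathrm A$ be the non-unitary discrete Fourier transform on $\mathbb C^N$, let $\mathrm D$ be the periodic difference operator, and let $\|z\|_{TV}=\|\mathrm Dz\|_{\ell^1}$. Let $\mathrm P_\Omega$ denote restriction to $\Omega=\{-M,\dots,M\}$, where $1\le M<N/2$, and put $m=2M+1$. Given data $y$ with $\|\mathrm P_\Omega \mathrm Af-y\|_{\ell^2}\le\sqrt m\,\delta$, one solves
$$
\min_{z\in\mathbb C^N}\|z\|_{TV}\quad\text{subject to}\quad\|\mathrm P_\Omega \mathrm Az-y\|_{\ell^2}\le\sqrt m\,\delta. \tag{1.1}
$$
We write $\|z\|_p=N^{-1/p}\|z\|_{\ell^p}$. The symbols $\lesssim$ and $\asymp$ denote inequality and equivalence up to constants, which may depend on any subscripts.

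**Theorem 1.1** ([12, Section 2.3]). *Let $M\ge20$ be even, and let $\Delta$ be a set of $s$ indices with minimum cyclic separation $2N/M$. Then every minimizer $u$ of (1.1) satisfies*
$$
\|f-u\|_2\lesssim\frac{N^2}{M^2}\Big(\delta s+\sqrt s\,\|\mathrm P_\Delta^\perp \mathrm Df\|_{\ell^1}\Big).
$$

As is usual in this subject, the departure from the model is measured in total variation. The stability experiments in [12], however, add a random vector to the signal and plot the error against the $\ell^2$ size of that vector. A vector of independent entries of size $\epsilon$ has total variation of order $N\epsilon$, so the two measures are very different. This raises two questions.

1. Is the reconstruction bounded by the signal in the norm in which the error is measured? That is, for $\delta=0$, does $\|u\|_2\le C\|f\|_2$ hold for all $f$, with $C$ independent of $N$? What happens in $\ell^p$?
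2. Like a partial Fourier sum, the reconstruction reproduces the given coefficients and depends on nothing else. Which convergence theorems for Fourier series does it inherit as $M\to\infty$, when $f$ need not have bounded variation?

We answer the first question, with sharp orders of growth, for every $p$ and every fixed sampling rate. For the second, we prove the analogues of the theorems of M. Riesz, Lebesgue, Dini and du Bois-Reymond.

### Related results and overview

Adcock, Dexter and Xu [1] extended and sharpened the random sampling guarantees of [12]. Their bounds also involve the $\ell^1$ tail of the gradient. For low frequency data, exact recovery under a separation condition is due to Candès and Fernandez-Granda [3]. Holler and Wirth [7] obtained $L^1$ error bounds for a class of images with separated edges.

Without separation, the usual null space argument gives
$$
\|f-u\|_p\lesssim M^{-1/p}\|f\|_{TV} \tag{1.2}
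$$
when $\delta=0$. Siegel [13] determined, up to logarithms, the best recovery rates from Fourier samples on a range of Besov balls. Such rates are attained by decoders that use the norm of the ball. They do not describe the total variation decoder on other classes.

The derivative of $u$ is a minimal extrapolation in the sense of Beurling. Benedetto and Li [2] studied the support and uniqueness of these measures. Our first question is related in spirit to the $\ell^2$ instance optimality of basis pursuit with Gaussian matrices [14], and to the classical question of which properties a best approximation inherits [5, 9]. We know of no earlier bound for $\|u\|_p$ by $\|f\|_p$ with $p>1$ that is uniform in $M$, and of no earlier result in which the denominator of the sampling rate plays a role. The case $p=1$ is elementary.

Three classical ideas enter the proofs. Integrating a power of an analytic function with values in a sector is a standard route to the conjugate function theorems [11, 16]. The jump set in our example with a unique minimizer is, for $q=2$, a periodic version of the sequence $\pm(l-\frac14)$, which is critical for Ingham's inequality and Kadec's theorem [8, 15]. The divergence example uses Fejér's polynomials [16]. The new ingredient is Proposition 4.3, which shows that minimality forces the Herglotz transform of $|u'|$ into a sector, up to controlled errors.

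Section 2 states the results, Section 3 explains them through an example, and Section 4 contains the proofs.

## 2 Main results

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry normalized Lebesgue measure, and let $|t|$ be the distance from $t$ to $0$. We identify $\mathbb C^N$ with the space $X_N$ of step functions whose jumps lie in $\Gamma_N=\frac{2\pi}N\mathbb Z\subset\mathbb T$. This preserves $\|\cdot\|_p$ and $\|\cdot\|_{TV}$. For $|k|\le M$, the Fourier coefficient $\hat f(k)$ is a fixed nonzero multiple of $(\mathrm Af)_{-k}$. So for $\delta=0$, problem (1.1) becomes
$$
\min_{z\in X_N}\|z\|_{TV}\quad\text{subject to}\quad \hat z(k)=\hat f(k),\quad |k|\le M. \tag{2.1}
$$
We also allow $N=\infty$, with $X_\infty=L^1(\mathbb T)$ and $\Gamma_\infty=\mathbb T$. The modulus of continuity is
$$
\omega_p(f,\tau)=\sup_{|h|\le\tau}\|f(\cdot+h)-f\|_p\le2\|f\|_p .
$$

### 2.1 Error bounds without sparsity

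**Theorem 2.1.** *Let $1\le p<\infty$, $0<\gamma\le1$ and $1\le M<N/2<\infty$. Suppose that*
$$
\operatorname{dist}(2jM,N\mathbb Z)\ge\gamma M\qquad\text{for all integers }1\le j\le p. \tag{2.2}
$$
*Then for every $f\in X_N$, every minimizer $u$ of (2.1) satisfies*
$$
\|f-u\|_p\lesssim_{p,\gamma}\omega_p(f,1/M).
$$

Condition (2.2) holds with $\gamma=1$ whenever $N\ge(2p+1)M$. Thus the constant does not grow with the super-resolution factor $N/M$.

**Remark 2.1.** Since $\omega_p(f,1/M)\lesssim M^{-1/p}\|f\|_{TV}$, this bound is at least as strong as (1.2), up to its constant. For a Lipschitz signal it improves the $\ell^2$ rate from $M^{-1/2}$ to $M^{-1}$. Adding an arbitrary vector $e$ to $f$ increases the bound by only $O(\|e\|_2)$. The theorem does not assert exact recovery of separated jumps, and in this respect it complements Theorem 1.1.

**Remark 2.2.** Noisy data require no further argument. A minimizer $u$ of (1.1) solves (2.1) for the signal $f+e$, where $e=N^{-1}\mathrm A^*\mathrm P_\Omega \mathrm A(u-f)$. Parseval's identity gives $\|e\|_2\le2\sqrt m\,\delta/N$. Hence, under (2.2) with $p=2$,
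$$
\|f-u\|_2\lesssim_\gamma\omega_2(f,1/M)+\frac{\sqrt m\,\delta}{N}.
$$

### 2.2 Sharp bounds at each sampling rate

The arithmetic condition (2.2) reflects a real obstruction. Let $\Lambda_p(N,M)$ be the supremum of $\|u\|_p/\|f\|_p$ over all nonzero $f\in X_N$ and all minimizers $u$ of (2.1).

**Theorem 2.2.** *Let $1\le a<q$ be coprime integers and let $1\le p\le\infty$. If $2M/N=a/q$, then*
$$
\Lambda_p(N,M)\asymp_{p,q}
\begin{cases}
1,&p<q,\\
\log N,&p=q,\\
N^{1/q-1/p},&p>q.
\end{cases}
$$
*The lower bounds are attained by real signals. If $a=1$ and $p=q$, the order $\log N$ is attained by signals for which the minimizer is unique.*

**Remark 2.3.** The method is therefore bounded in $\ell^2$ at the rates $1/3$, $2/5$ and $2/3$. At the rate $1/2$ it is unbounded, however the minimizer is selected. For $p>q$ our examples have more than one minimizer, and we make no claim about the one returned by a particular algorithm.

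### 2.3 Functions on the circle

**Theorem 2.3.** *Let $N=\infty$ and $f\in L^1(\mathbb T)$. For each $M\ge1$, let $u_M$ be any minimizer of (2.1), and let $u_M(t)$ denote either of its one-sided limits at $t$.*

*(i) If $f\in L^p$ with $1\le p<\infty$, then $\|f-u_M\|_p\lesssim_p\omega_p(f,1/M)$. In particular, $u_M\to f$ in $L^p$.*

*(ii) For every $t\in\mathbb T$ and $c\in\mathbb C$,*
$$
|u_M(t)-c|\lesssim\int_{\mathbb T}\frac{|f(s)-c|}{M^{-1}+|t-s|}\,ds .
$$
*If $\int_{\mathbb T}|f(s)-c|\,|t-s|^{-1}ds<\infty$, then $u_M(t)\to c$. If $f$ is bounded, then*
$$
\|f-u_M\|_\infty\lesssim\log(2M)\,\omega_\infty(f,1/M).
$$

*(iii) The factor $\log(2M)$ is of optimal order. Moreover, there is a continuous $f$ such that $\sup_M\|u_M\|_\infty=\infty$ for every choice of minimizers.*

**Remark 2.4.** Part (i) includes $p=1$, where partial Fourier sums need not converge. On the unit ball of the Besov space $B^\beta_{p,\infty}$ with $0<\beta<1$, it gives the $L^p$ rate $M^{-\beta}$. No method using $2M+1$ linear measurements has a better rate [10, Chapter 14]. So one decoder, with no parameter to tune, is optimal on all of these classes.

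## 3 Explanation of the results

### 3.1 Sampling half of the frequencies

Let $N=4M$ and $t_j=2\pi j/N$. The polynomial $\sqrt2\cos(Mt-\pi/4)$ takes the values $1,1,-1,-1,\dots$ on the grid. By duality (Lemma 4.1), every signal whose jumps follow this sign pattern minimizes the total variation for its own data.

Let $w$ be a polynomial in $e^{it}$ of degree less than $M$, with constant term $1$ and with $|\arg w|\le\pi/4$. The jumps
$$
\operatorname{Re}\big(i^je^{-i\pi/4}w(t_j)\big),\qquad j=0,\dots,N-1,
$$
follow the sign pattern. The nonconstant terms of $w$ contribute only to unmeasured frequencies. So all of these signals, taken with mean zero, are minimizers for the bounded signal given by $w=1$.

Now take for $w$ the Fejér mean of degree $M-1$ of $(1-e^{it})^{-1/2}$. The resulting minimizer has a jump of order $\sqrt N$, and $\|u\|_2\gtrsim\sqrt{\log N}$. Section 4.4 refines this example to obtain the sharp order and uniqueness.

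### 3.2 The role of the denominator

A shift by one grid step changes the phase at the cutoff frequency by $\pi a/q$. Together with a change of sign, such shifts generate the rotations by multiples of $\pi/q$. Comparing the dual certificate with its shifts therefore confines a certain analytic function, up to errors, to a sector of opening $\pi/q$. Every analytic map into that sector belongs to the Hardy space $H^p$ for $p<q$, and $(1-z)^{-1/q}$ shows that this range is exact. On the continuous circle all shifts are available, so the sector can be made as thin as we like.

## 4 Proofs

For a measure $\sigma$ on $\mathbb T$, let $\hat\sigma(k)=\frac1{2\pi}\int e^{-ikt}d\sigma$ and $\|\sigma\|=\frac1{2\pi}|\sigma|(\mathbb T)$. A function $g$ is identified with $g\,dt$, and convolutions include the factor $\frac1{2\pi}$. Let $P\sigma$ be the Poisson integral of $\sigma$, and let
$$
\mathcal H\sigma(z)=\hat\sigma(0)+2\sum_{k\ge1}\hat\sigma(k)z^k=\frac1{2\pi}\int\frac{e^{it}+z}{e^{it}-z}\,d\sigma(t),\qquad|z|<1,
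$$
be its Herglotz transform. For real $\sigma$ we have $\operatorname{Re}\mathcal H\sigma=P\sigma$. For a function $\Psi$ on the disc, put $\Psi_r(z)=\Psi(rz)$. Norms of $\Psi_r$ are taken on the unit circle. The trigonometric polynomials of degree at most $M$ form the space $\mathcal T_M$, and $\|\cdot\|_{p,1}$ and $\|\cdot\|_{p,\infty}$ are Lorentz norms.

We use the following classical facts [6, 16].

* **(F1)** Uniformly in $r<1$, the map $g\mapsto(\mathcal Hg)_r$ is bounded on $L^p$ and on $L^{p,1}$ for $1<p<\infty$, and from $L^1$ to $L^{1,\infty}$.
* **(F2)** Let $\psi\in\mathcal T_L$ with $L\ge1$, and let $1\le p\le\infty$. Then $\|\psi'\|_p\le L\|\psi\|_p$ and $\|\psi\|_\infty\lesssim L^{1/p}\|\psi\|_p$. If $n>2L$, then $\|\psi\|_\infty\le\sec(\pi L/n)\max_{\Gamma_n}|\psi|$. If $n\ge10L$, then $\|\psi\|_p$ is comparable to the normalized $\ell^p$ norm of $\psi$ on any translate of $\Gamma_n$.
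* **(F3)** The sums $\sum_{k=1}^L\frac{\sin kt}k$ are uniformly bounded, and $\sum_{k=1}^L\frac{\cos kt}k\ge-1$.

Recovery proofs usually construct a dual certificate for the true signal. An arbitrary signal has none, so we work with the certificate of the minimizer. We first reduce the error to local averages of $|u'|$, and then bound these averages by translating the certificate.

### 4.1 Local control of the gradient implies control of the signal

The first lemma is standard; see for instance [2].

**Lemma 4.1.** *Problem (2.1) has a minimizer. A feasible $u$ of bounded variation is a minimizer if and only if there is $\eta\in\mathcal T_M$ with $|\eta|\le1$ on $\Gamma_N$ and $\eta u'=|u'|$. Such an $\eta$ satisfies the same identity for every minimizer.*

*Proof.* The derivatives of feasible functions of bounded variation are exactly the measures on $\Gamma_N$ which represent the functional $\psi\mapsto-\frac1{2\pi}\int\psi'f\,dt$ on $\mathcal T_M\subset C(\Gamma_N)$. By the Hahn–Banach theorem, their least norm is attained and equals the norm of this functional. The functional attains its norm at some $\eta$ in the unit ball. Finally, for any $\eta$ in that ball, $\frac1{2\pi}\int\eta\,d\sigma=\|\sigma\|$ is equivalent to $\eta\sigma=|\sigma|$. ∎

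Fix a real, even, smooth function $\chi$ which equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $\hat V(k)=\chi(k/M)$. By Poisson summation,
$$
|V(t)|+M^{-1}|V'(t)|\lesssim M(1+M|t|)^{-3}. \tag{4.1}
$$
Put $v=V*f$ and $g=v'$. The kernel $V$ has mean one, $V'$ has mean zero, and $\omega_p(f,|t|)\le(1+M|t|)\,\omega_p(f,1/M)$. Hence
$$
\|f-v\|_p+M^{-1}\|g\|_p\lesssim\omega_p(f,1/M),\qquad1\le p\le\infty. \tag{4.2}
$$

If $\hat\sigma(k)=0$ for $|k|\le M/2$, the mean zero primitive of $\sigma$ is $B*\sigma$, where $\hat B(k)=(1-\chi(4k/M))/(ik)$ and $\hat B(0)=0$. Up to a constant, $B$ is obtained by dilating and periodizing the difference between the Heaviside function and its smoothing. That difference is bounded and rapidly decreasing, so
$$
|B(t)|\lesssim(1+M|t|)^{-2}. \tag{4.3}
$$

In the proofs of the upper bounds, $u$ is a minimizer with certificate $\eta$, and
$$
\mu=u',\qquad\nu=\mu-g,\qquad F=\mathcal H|\mu|,\qquad U=P(|\mu|+|g|).
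$$
The Fourier coefficients of $u-v$ and of $\nu$ vanish on $[-M,M]$. Hence $u-v=B*\nu$. The Poisson kernel is at least $(1-r)/((1-r)^2+t^2)$, so (4.3) gives
$$
|u(t)-v(t)|\lesssim(1-r)\,U(re^{it}),\qquad0\le r\le1-1/M. \tag{4.4}
$$
Since $\int\eta\,d\nu=0$, we also have
$$
F(0)=\|\mu\|=\frac1{2\pi}\int\eta g\,dt\le\|\eta\|_\infty\|g\|_1 . \tag{4.5}
$$

### 4.2 Translating the dual certificate

For $h\in\mathbb R$, write $\eta_h=\eta(\cdot+h)$ and define
$$
\Phi^h=\mathcal H\big(\operatorname{Re}(\eta_h\nu)\big),\qquad D^h=\mathcal H\big(\operatorname{Re}(\eta_hg)\big).
$$
Then $F=\Phi^0+D^0$. The spectra of $\eta$ and $\nu$ are disjoint and approach each other only at $\pm M$. For this reason, translating $\eta$ approximately rotates $\Phi^0$.

**Lemma 4.2.** *We have $\Phi^h(0)=0$, and for $|z|\le1-1/M$,*
$$
\big|\Phi^h(z)-e^{-iMh}\Phi^0(z)\big|\le\frac{3|h|\,\|\eta\|_\infty}{1-|z|}\,U(z).
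$$

*Proof.* Let
$$
b(z)=\sum_{|k|\le M}\hat\eta(k)z^{k+M},\qquad\phi(z)=\sum_{l\ge1}\hat\nu(M+l)z^l,
$$
and let $\phi^*$ be defined like $\phi$, with $\bar\nu$ in place of $\nu$. Only the frequencies of $\nu$ above $M$ contribute to the nonnegative frequencies of $\eta_h\nu$. Therefore
$$
\mathcal H(\eta_h\nu)(z)=2e^{-iMh}\,b(ze^{ih})\,\phi(z), \tag{4.6}
$$
which vanishes at $z=0$.

By the maximum principle, $|b|\le\|\eta\|_\infty$ on the disc. Cauchy's estimate then gives
$$
|b(ze^{ih})-b(z)|\le\frac{|h|\,\|\eta\|_\infty}{1-|z|}.
$$
The spectral gap of $\nu$ also gives
$$
P(e^{-iMt}\nu)(z)=\phi(z)+\overline{z^{2M}\phi^*(z)} .
$$
As $|z|^{2M}\le e^{-2}$, we obtain $|\phi|\le U+e^{-2}|\phi^*|$, and by symmetry $|\phi^*|\le U+e^{-2}|\phi|$. Hence $|\phi|,|\phi^*|\le\frac32U$.

Substituting these bounds into (4.6) proves the stated inequality with $\mathcal H(\eta_h\nu)$ in place of $\Phi^h$. The same argument applies to $\bar\eta$ and $\bar\nu$, and averaging the two results completes the proof. ∎

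For $0<\lambda\le\frac12$, let $\Sigma_\lambda$ be the closed sector $\{\zeta:|\arg\zeta|\le\pi\lambda/2\}$, including $0$.

**Proposition 4.3.** *Suppose that $\Gamma_N+h=\Gamma_N$ and $Mh\equiv\pi\lambda\pmod\pi$, where $0<\lambda\le\frac12$. Put*
$$
R=P|g|+|D^0|+|D^h|+|D^{-h}|.
$$
*Then there are complex valued harmonic functions $E$ and $D$ on the disc such that $F-E-D$ takes its values in $\Sigma_\lambda$, with $E(0)=0$, $|D|\lesssim R$ and*
$$
|E(z)|+(1-|z|)\,|\nabla E(z)|\lesssim\frac{U(z)}{M(1-|z|)},\qquad|z|\le1-2/M. \tag{4.7}
$$
*The constants depend only on upper bounds for $1/\lambda$, $M|h|$ and $\|\eta\|_\infty$.*

*Proof.* Write $e^{iMh}=\varepsilon e^{i\pi\lambda}$ with $\varepsilon\in\{-1,1\}$. Since $|\eta_{\pm h}|\le1$ on $\Gamma_N$, the two measures $|\mu|-\varepsilon\operatorname{Re}(\eta_{\pm h}\mu)$ are nonnegative. So their Herglotz transforms have nonnegative real part. These transforms are
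$$
F-\varepsilon(\Phi^{\pm h}+D^{\pm h})=(1-e^{\mp i\pi\lambda})F-E_\pm-D_\pm,
$$
where
$$
E_\pm=\varepsilon\big(\Phi^{\pm h}-e^{\mp iMh}\Phi^0\big),\qquad D_\pm=\varepsilon D^{\pm h}-e^{\mp i\pi\lambda}D^0 .
$$
Consider the real linear forms
$$
\ell_\pm(\zeta)=\operatorname{Re}\big((1-e^{\mp i\pi\lambda})\zeta\big)=(1-\cos\pi\lambda)\operatorname{Re}\zeta\mp\sin(\pi\lambda)\operatorname{Im}\zeta .
$$
They are linearly independent, and $\Sigma_\lambda=\{\ell_+\ge0\}\cap\{\ell_-\ge0\}$. Define $E$ and $D$ by $\ell_\pm(E)=\operatorname{Re}E_\pm$ and $\ell_\pm(D)=\operatorname{Re}D_\pm$. Then $\ell_\pm(F-E-D)\ge0$ and $|D|\lesssim R$.

Lemma 4.2 gives $E(0)=0$ and the bound on $|E(z)|$ for $|z|\le1-1/M$. The gradient bound follows from the interior estimate for harmonic functions on the disc of radius $(1-|z|)/2$ about $z$, together with Harnack's inequality for $U$. ∎

By (F1) and (4.5), for $1<p<\infty$ and $r<1$ we also have
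$$
U\le|F|+R,\qquad F(0)\le R(0),\qquad\|R_r\|_p\lesssim\|g\|_p,\qquad\|R_r\|_{p,1}\lesssim\|g\|_{p,1}, \tag{4.8}
$$
with constants depending on $p$ and $\|\eta\|_\infty$.

### 4.3 Proofs of Theorem 2.1 and Theorem 2.3(i)

Constants in this subsection may depend on $p$ and $\gamma$. For finite $N$, the case $j=1$ of (2.2) gives $N\ge(2+\gamma)M$, so $\|\eta\|_\infty\lesssim1$ by (F2). For $N=\infty$ we have $\|\eta\|_\infty\le1$. By (4.2), it suffices to prove
$$
\|u-v\|_p\lesssim M^{-1}\|g\|_p . \tag{4.9}
$$
For $p=1$, this follows from (4.4) with $r=1-1/M$, because $\|U_r\|_1=U(0)\lesssim\|g\|_1$ by (4.5). Now let $p>1$, and put $Q=\lfloor p\rfloor+1$.

**Step I: choice of the shift.** If $N=\infty$, take $\lambda=1/Q$ and $h=\pi/(QM)$. Otherwise, Dirichlet's approximation theorem gives an integer $1\le j<Q$ with
$$
\lambda_0:=\operatorname{dist}(2jM/N,\mathbb Z)\le1/Q.
$$
By (2.2), $\lambda_0\ge\gamma M/N$. Let $k=\lfloor1/(Q\lambda_0)\rfloor$ and $\lambda=k\lambda_0$, so that $\frac1{2Q}<\lambda\le\frac1Q$. One of the two shifts $h=\pm2\pi kj/N$ satisfies $Mh\equiv\pi\lambda\pmod\pi$, and
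$$
M|h|\le\frac{2\pi Mj}{NQ\lambda_0}\le\frac{2\pi}\gamma .
$$
So Proposition 4.3 applies with uniform constants.

**Step II: the sector estimate.** Fix $\theta$ with $\frac\pi{2Q}<\theta<\frac\pi{2p}$, and let $K\ge2$ be a large constant. If $M\le K$, then (4.9) follows from (4.4) with $r=0$ and (4.5). Otherwise put $r=1-K/M$. We may assume that $\mu\ne0$, so that $\operatorname{Re}F>0$.

At a point of the circle $|z|=r$ where $|\arg F|>\theta$, we have
$$
\sin\Big(\theta-\frac\pi{2Q}\Big)|F|\le\operatorname{dist}(F,\Sigma_\lambda)\le|E|+|D|\lesssim K^{-1}|F|+R .
$$
For $K$ large enough, this gives $|F|\lesssim R$. At all other points of the circle, $\operatorname{Re}F^p\ge\cos(p\theta)|F|^p$. Hence, on the whole circle,
$$
\cos(p\theta)\,|F|^p\le\operatorname{Re}F^p+CR^p .
$$
The mean of $\operatorname{Re}F^p$ is $F(0)^p$. So (4.5) and (4.8) give $\|F_r\|_p\lesssim\|g\|_p$, and then $\|U_r\|_p\lesssim\|g\|_p$. Now (4.4) yields (4.9). ∎

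### 4.4 Proof of Theorem 2.2

Here $2M/N=a/q$, and constants may depend on $p$ and $q$. If $p<q$, then (2.2) holds with $\gamma=1/q$, so $\Lambda_p\lesssim1$. Constant signals have unique minimizers and show that $\Lambda_p\ge1$. Since also $\Lambda_p\le N\Lambda_1$, we may assume from now on that $N$ is large.

#### The upper bounds

Both remaining upper bounds come from one endpoint estimate.

**Proposition 4.4.** *Every minimizer satisfies $\|u\|_{q,\infty}\lesssim\|f\|_{q,1}$.*

*Proof.* Choose $1\le j<q$ with $ja\equiv1\pmod q$. Proposition 4.3 applies with $h=2\pi j/N$ and $\lambda=1/q$, and $\|\eta\|_\infty\lesssim1$ by (F2). Put $r=1-K/M$, where $K\ge2$ is a large constant. By (4.1), $\|v\|_{q,1}+M^{-1}\|g\|_{q,1}\lesssim\|f\|_{q,1}$. In view of (4.4) and (4.8), it suffices to prove
$$
\|F_r\|_{q,\infty}\lesssim\|g\|_{q,1}. \tag{4.10}
$$

**Step I: a test function.** Let $A\subset\mathbb T$ have normalized measure $|A|>0$, and put
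$$
H=\mathcal H1_A,\qquad G=H^{1-1/q},\qquad W=|H|^{-1/q}\operatorname{Re}H .
$$
Then $W\le\min(1,|G|)$. For nonzero $\zeta\in\Sigma_{1/q}$,
$$
|\arg(\zeta G)|\le\frac\pi2-\Big(1-\frac1q\Big)\Big(\frac\pi2-|\arg H|\Big).
$$
By concavity of the sine, $\cos\arg(\zeta G)\ge\frac12\cos\arg H$. The Schwarz–Pick lemma gives $|H'|\le2\operatorname{Re}H/(1-|z|)$. Therefore
$$
\operatorname{Re}(\zeta G)\ge\tfrac12|\zeta|\,W,\qquad|G'(z)|\le\frac{2W(z)}{1-|z|}. \tag{4.11}
$$

**Step II: a weighted inequality.** Let $\langle\cdot\rangle_s$ denote the mean over $|z|=s$, and define
$$
J=\sup_{0\le s<1}\langle|F_r|W\rangle_s<\infty,\qquad S=\sup_{0\le s<1}\langle R_r|G|\rangle_s .
$$
We claim that $J\lesssim S$. By (4.8), $\langle U_rW\rangle_s\le J+S$ and $\langle F_rG\rangle_s=F(0)G(0)\le S$. By (4.7), $|E_r|\lesssim U_r/K$. Applying (4.11) to $\zeta=F_r-E_r-D_r$, we obtain
$$
\langle|F_r|W\rangle_s\lesssim S+\frac{J+S}K+|\langle E_rG\rangle_s| .
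$$
Since $E(0)=0$, Green's formula gives
$$
\langle E_rG\rangle_s=2\int_0^s\langle\nabla E_r\cdot\nabla G\rangle_\tau\ \tau\log\frac s\tau\,d\tau .
$$
Using (4.7), (4.11) and $\tau\log(1/\tau)\le1-\tau$, we find
$$
|\langle E_rG\rangle_s|\lesssim(J+S)\int_0^1\frac{d\tau}{M(1-r\tau)^2}=\frac{J+S}K .
$$
Thus $J\lesssim S+J/K$. The claim follows for $K$ large enough, independently of $A$.

**Step III: the weak type bound.** By (F1), the $L^{q/(q-1),\infty}$ norm of $G$ on each circle $|z|=s$ is $O(|A|^{1-1/q})$. Hölder's inequality for Lorentz spaces and (4.8) then give
$$
S\lesssim\|g\|_{q,1}|A|^{1-1/q}.
$$
On the unit circle, $\operatorname{Re}H=1_A$ almost everywhere and $\|H\|_2^2\le2|A|$. So $|H|\le2$, and hence $W\ge2^{-1/q}$, on at least half of $A$.

Take $A=\{t:|F_r(e^{it})|>\kappa\}$. By Fatou's lemma,
$$
\kappa|A|\lesssim J\lesssim\|g\|_{q,1}|A|^{1-1/q}.
$$
As $\kappa>0$ is arbitrary, this is (4.10). ∎

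The decreasing rearrangement of an element of $X_N$ is constant on $(0,1/N)$. Integrating the rearrangements and using Hölder's inequality gives, for $p>q$,
$$
\|u\|_p\lesssim N^{1/q-1/p}\|u\|_{q,\infty},\qquad\|f\|_{q,1}\lesssim\|f\|_p,
$$
and for $p=q$,
$$
\|u\|_q\lesssim(\log N)^{1/q}\|u\|_{q,\infty},\qquad\|f\|_{q,1}\lesssim(\log N)^{1-1/q}\|f\|_q .
$$
Together with Proposition 4.4, these prove the upper bounds.

#### The lower bounds

Write $N=qn$ and $2M=an$, where $n$ is an integer. We first find the analogue, at rate $a/q$, of the sign pattern in Section 3.1.

**Lemma 4.5.** *There are real measures $\sigma_\pm$ on $\Gamma_N$, a real $\eta\in\mathcal T_M$, and a number $c\ne0$ depending only on $a$ and $q$, such that:*

* *$|\eta|\le1$ on $\Gamma_N$, $\eta\sigma_\pm=|\sigma_\pm|$ and $\|\sigma_\pm\|=1$;*
* *the spectrum of $\sigma_\pm$ lies in $(M+n\mathbb Z)\setminus(-M,M)$;*
* *$\hat\sigma_\pm(M)=c\,e^{\pm i\pi/(2q)}$.*

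*Proof.* Let $\mathcal V$ be the space of real measures on $\Gamma_N$ with spectrum in $M+n\mathbb Z$. Its elements are
$$
\sigma=\frac{2\pi}n\sum_{j=0}^{N-1}x_j\,\delta_{2\pi j/N},\qquad x_{j+q}=(-1)^ax_j,
$$
and they satisfy
$$
\|\sigma\|=\sum_{j=0}^{q-1}|x_j|,\qquad\hat\sigma(M-ln)=\sum_{j=0}^{q-1}x_je^{-i\pi(a-2l)j/q}.
$$
Let $\mathcal V_0$ be the subspace on which $\hat\sigma(M-ln)=0$ for $0<l<a$. By conjugate symmetry, these are $a-1$ real conditions. The set
$$
\Pi=\{\hat\sigma(M):\sigma\in\mathcal V_0,\ \|\sigma\|\le1\}
$$
depends only on $a$ and $q$. It is not $\{0\}$, as the choice $x_j=\cos(\pi aj/q)$ shows. Translation by $2\pi/N$ and a change of sign multiply $\hat\sigma(M)$ by $e^{-i\pi a/q}$ and $-1$. So $\Pi$ is invariant under rotation by $\pi/q$.

An extreme point $\sigma$ of the unit ball of $\mathcal V_0$ has at most $a$ nonzero entries among $x_0,\dots,x_{q-1}$. Otherwise, a nonzero perturbation on its support would preserve both the $a-1$ conditions and the norm. Choose $s_1,\dots,s_a\in\Gamma_N\cap[0,2\pi/n)$ to include all its atoms in that interval. Then
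$$
\psi(t)=\prod_{l=1}^a\sin\frac{n(t-s_l)}2
$$
is a real element of $\mathcal T_M$ which vanishes on the support of $\sigma$. Hence $\operatorname{Re}\big(\overline{\hat\psi(M)}\,\hat\sigma(M)\big)=0$.

Now $\hat\psi(M)=(2i)^{-a}e^{-in\sum_l s_l/2}$, and each $ns_l/2$ lies in $\frac\pi q\mathbb Z$. So $\hat\sigma(M)$ lies on one of $2q$ fixed, equally spaced rays. By its rotation invariance, $\Pi$ is therefore a regular $2q$-gon.

Let $ce^{\pm i\pi/(2q)}$ be adjacent vertices, attained by measures $\sigma_\pm$ of norm one. The functional
$$
\sigma\mapsto\frac{\operatorname{Re}(\hat\sigma(M)/c)}{\cos(\pi/(2q))}
$$
has norm one on $\mathcal V_0$ and equals $1$ at $\sigma_\pm$. A norm preserving extension to $\mathcal V$ differs from this formula by a combination of the conditions defining $\mathcal V_0$. It is therefore $\sigma\mapsto\frac1{2\pi}\int\eta\,d\sigma$ for a real $\eta$ with spectrum in $(M+n\mathbb Z)\cap[-M,M]$.

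Since $\eta(t+2\pi/n)=(-1)^a\eta(t)$, the extension equals $\sum_{j<q}x_j\eta(2\pi j/N)$. Thus $|\eta|\le1$ on $\Gamma_N$, and $\eta\sigma_\pm=|\sigma_\pm|$ follows. ∎

Every continuous $w:\mathbb T\to\mathbb C$ has a unique decomposition
$$
w=\varphi_+e^{i\pi/(2q)}+\varphi_-e^{-i\pi/(2q)}
$$
with $\varphi_\pm$ real. Define $\mu[w]=\varphi_+\sigma_++\varphi_-\sigma_-$. If $w$ takes its values in $\Sigma_{1/q}$, then $\varphi_\pm\ge0$, and so
$$
\eta\,\mu[w]=|\mu[w]|=\varphi_+|\sigma_+|+\varphi_-|\sigma_-| . \tag{4.12}
$$
Put $L=\lfloor n/10\rfloor$.

**Lemma 4.6.** *Let $w,d\in\mathcal T_L$, where $w-d$ has only positive frequencies and $\|w\|_p\ge1$. Let $w_0:\mathbb T\to\Sigma_{1/q}$ be continuous, with $\|w-w_0\|_\infty\lesssim N^{-2}$. Then for large $N$ there are a real $f\in X_N$ and a minimizer $u$ of (2.1), with certificate $\eta$, such that*
$$
\operatorname{supp}u'\subset\operatorname{supp}\mu[w_0],\qquad\|u\|_p\gtrsim\frac{\|w\|_p}N,\qquad\|f\|_p\lesssim\frac{\|d\|_p}N+\frac1{N^2}.
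$$

*Proof.* Let
$$
\rho=\frac{4\pi}N\sum_{t\in\Gamma_N}\operatorname{Re}\big(ce^{iMt}d(t)\big)\,\delta_t .
$$
Since $L<M/2$ and $L<n\le N-2M$, for $0\le k\le M$ we have
$$
\widehat{\mu[w]}(k)=c\,\hat w(k-M)=c\,\hat d(k-M)=\hat\rho(k).
$$
Both measures are real, so their coefficients agree for $|k|\le M$. These coefficients vanish for $|k|\le M/2$. Let $u_1=B*\mu[w]$ and $f_1=B*\rho$, which belong to $X_N$. By (4.3), Young's inequality on $\Gamma_N$ and (F2), we have $\|f_1\|_p\lesssim\|d\|_p/N$. Here we used $M\asymp N$.

Each of $|\sigma_+|$ and $|\sigma_-|$ has atoms of mass at least $2\pi/N$ at every point of some translate of $\Gamma_n$. Apply (F2) on these translates to the two components of $w$, and use (4.12) for $w_0$. This shows that the atoms of $\mu[w_0]$ have normalized $\ell^p$ norm $\gtrsim\|w\|_p/N$. In particular, some atom has modulus $\gtrsim1/N$.

The total mass of $\mu[w_0]$ is $O(N^{-2})$, because that of $\mu[w]$ is zero. Subtract this total mass from the largest atom, which keeps its sign. Let $u$ be the mean zero primitive of the resulting measure. Then $\eta u'=|u'|$ and $\|u-u_1\|_\infty\lesssim N^{-2}$.

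By Lemma 4.1, $u$ is a minimizer for $f=f_1+u-u_1$. Finally, $2\|u\|_p$ is at least the normalized $\ell^p$ norm of the jumps of $u$. ∎

**The case $p>q$.** Let $w=w_0$ be the Fejér mean of degree $L$ of $(1-e^{it})^{-1/q}$, and let $d=1$. Since the sector is convex, $w$ takes its values in $\Sigma_{1/q}$. The Taylor coefficients of $(1-z)^{-1/q}$ are positive and of order $k^{1/q-1}$, so $\|w\|_\infty\gtrsim L^{1/q}$. By (F2), $\|w\|_p\gtrsim L^{1/q-1/p}$. Lemma 4.6 gives $\Lambda_p\gtrsim N^{1/q-1/p}$.

**The case $p=q$.** Let $Y(z)=(1+z)/(1-z)$. For $z=e^{it}$ with $0<|t|<\pi$, put $\xi=\log\cot(|t|/2)$. Then
$$
\log Y=\xi+\frac{i\pi}2\operatorname{sgn}t,\qquad|Y|\,|dt|=2\cos^2(t/2)\,|d\xi| . \tag{4.13}
$$
Fix a nonzero smooth function $\beta\ge0$ supported in $[1,2]$, and put $T=\frac14\log N$. Define
$$
w_0=Y^{1/q}\beta(\xi/T),\qquad w_1=\frac{Y^{1/q}}{\sqrt\pi}\int_{\mathbb R}\beta(y/T)\,e^{-(\log Y-y)^2}dy .
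$$
The function $w_0$ takes its values on the boundary of $\Sigma_{1/q}$, and $\|w_0\|_q\asymp T^{1/q}$ by (4.13). The function $w_1$ is bounded and analytic on the disc, and $|\hat w_1(0)|\lesssim e^{-T^2}$.

For every complex $\zeta$ we have $\int e^{-(\zeta-y)^2}dy=\sqrt\pi$. Hence, on the circle,
$$
|w_1-w_0|\lesssim|Y|^{1/q}\int_{\mathbb R}\Big|\beta\Big(\frac{\xi-y}T\Big)-\beta\Big(\frac\xi T\Big)\Big|\,e^{-y^2}dy .
$$
The difference inside the integral has $L^q(d\xi)$ norm $O(|y|T^{1/q-1})$. So by (4.13) and Minkowski's inequality, $d_0=w_0-w_1+\hat w_1(0)$ satisfies $\|d_0\|_q\lesssim T^{1/q-1}$. Moreover, $w_0-d_0$ has only positive frequencies.

Obtain $w$ and $d$ from $w_0$ and $d_0$ by applying the multiplier $\chi(2k/L)$. Then $\|d\|_q\lesssim T^{1/q-1}$. On the support of $w_0$ we have $|t|\gtrsim N^{-1/2}$, which gives $\|w_0^{(5)}\|_\infty\lesssim N^3$. Since $\chi=1$ near the origin, it follows that
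$$
\|w-w_0\|_\infty\lesssim L^{-5}N^3\lesssim N^{-2}.
$$
Lemma 4.6 now gives $f$ and $u$ with $\|u\|_q/\|f\|_q\gtrsim T\asymp\log N$.

#### Uniqueness when $a=1$

In this case the objects of Lemma 4.5 can be chosen explicitly. Use the coordinate $\tau=t-\pi/N$, and put $\tau_l^\pm=\pi l/M\pm\pi/N$. Take
$$
\eta=\frac{\cos M\tau}{\cos(\pi/(2q))},\qquad\sigma_\pm=\frac\pi M\sum_{l=1}^{2M}(-1)^l\delta_{\tau_l^\mp}.
$$
In the original coordinate, these have the required properties with $c=e^{-i\pi/(2q)}$. The grid points at which $|\eta|=1$ are exactly the $\tau_l^\pm$, and $\eta(\tau_l^\pm)=(-1)^l$.

For the function $w_0$ of the case $p=q$, the component $\varphi_+$ is supported in $0<t<\pi$ and $\varphi_-$ is supported in $-\pi<t<0$. So $u'$ is supported in
$$
Z=\{\pm\tau_l^-:1\le l\le M\}.
$$
The polynomial $\psi=\prod_{l=1}^M(\cos\tau-\cos\tau_l^-)$ belongs to $\mathcal T_M$ and vanishes on $Z$. The other grid points with $|\eta|=1$ are $\pm\tau_l^+$ for $0\le l<M$. At these points $\psi$ has sign $(-1)^l$, so $\psi\eta>0$.

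Let $\tilde u$ be any minimizer. By Lemma 4.1, $\tilde u'=\eta|\tilde u'|$. Therefore
$$
\int\psi\eta\,d|\tilde u'|=\int\psi\,d\tilde u'=\int\psi\,du'=0,
$$
and $\tilde u'$ is supported in $Z$. A measure on $2M$ given points is determined by $2M$ consecutive Fourier coefficients. Hence $\tilde u=u$, and the proof of Theorem 2.2 is complete. ∎

### 4.5 Proof of Theorem 2.3(ii) and (iii)

**Part (ii).** Now $|\eta|\le1$ on all of $\mathbb T$, with equality on the support of $\mu$. Hence
$$
\operatorname{Re}(\eta'\mu)=\tfrac12(|\eta|^2)'\,|\mu|=0,
$$
and so $\operatorname{Re}(\eta'\nu)=-\operatorname{Re}(\eta'g)$. Dividing the estimate of Lemma 4.2 by $|h|$ and letting $h\to0$ gives
$$
\big|iM\Phi^0-\mathcal H(\operatorname{Re}(\eta'g))\big|\le\frac{3U}{1-|z|}.
$$
Suppose that $M\ge6$ and $|z|=1-6/M$. Since $U\le|\Phi^0|+|D^0|+P|g|$, we obtain
$$
\tfrac12U\le M^{-1}\big|\mathcal H(\operatorname{Re}(\eta'g))\big|+|D^0|+P|g| .
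$$
Use $\|\eta'\|_\infty\le M$, and bound each kernel by its modulus. With (4.4), this gives
$$
|u_M(t)-v(t)|\lesssim\int_{\mathbb T}\frac{|g(s)|}{1+M|t-s|}\,ds . \tag{4.14}
$$
For $M<6$, the same bound follows from (4.4) with $r=0$ and (4.5). The uniform estimate in (ii) is a consequence of (4.14) and (4.2).

For the pointwise statements, fix $t$ and define the seminorm
$$
\mathcal N_M(\varphi)=|(V*\varphi)(t)|+\int_{\mathbb T}\frac{|(V'*\varphi)(s)|}{1+M|t-s|}\,ds .
$$
By (4.14), $|u_M(t)-c|\lesssim\mathcal N_M(f-c)$. By (4.1) and Fubini's theorem,
$$
\mathcal N_M(\varphi)\lesssim\int_{\mathbb T}\frac{|\varphi(s)|}{M^{-1}+|t-s|}\,ds .
$$
This proves the pointwise bound. It also shows that the $\mathcal N_M$ are uniformly bounded on $L^1(|t-s|^{-1}ds)$. They tend to zero on the dense subspace of smooth functions vanishing near $t$, and hence on the whole space. This proves the convergence statement.

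**Part (iii).** Let $f$ be real, and let $\psi$ be the derivative of its $M$th partial Fourier sum. Suppose that the term of degree $M$ in $\psi$ is a multiple of $\cos Mt$, and let $\psi^*$ be $\psi$ with that term halved. Put $t_l=\pi l/M$. The measure
$$
\mu^*=\frac\pi M\sum_{l=0}^{2M-1}\psi^*(t_l)\,\delta_{t_l}
$$
has the same Fourier coefficients as $\psi$ for $|k|\le M$. If $(-1)^l\psi^*(t_l)\ge0$ for all $l$, then $\cos Mt$ is a certificate for $\mu^*$. By Lemma 4.1, every minimizer then has its derivative supported on these $2M$ points. So the minimizer is unique, and $u_M'=\mu^*$.

For $M\ge2$, take
$$
f_M(t)=5\sin Mt+\sum_{1\le k\le M/2}\frac{\sin(M-k)t-\sin(M+k)t}k .
$$
The sum equals $-2\cos Mt\sum_{k\le M/2}\frac{\sin kt}k$, so $\|f_M\|_\infty\lesssim1$ by (F3). Again by (F3),
$$
(-1)^l\psi^*(t_l)=M\Big[\frac52+\sum_{1\le k\le M/2}\Big(\frac1k-\frac1M\Big)\cos kt_l\Big]\ge M .
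$$
The unique minimizer therefore has a jump of size at least $\pi\log M$ at the origin. This shows that the logarithm in (ii) is needed.

Finally, let $M_j=2^{j^3}$ and $f=\sum_{j\ge1}j^{-2}f_{M_j}$, which is continuous. For $M=M_j$, the later terms have no frequencies in $[-M,M]$. The earlier terms have degree less than $M$, and they change $\psi^*$ by $O(M_{j-1})=o(j^{-2}M_j)$. So the sign condition holds for large $j$, and the unique minimizer has a jump of order $j^{-2}\log M_j\asymp j$. ∎

## 5 Concluding remarks

Total variation minimization from low frequencies satisfies error bounds in the norm of the signal itself, with no assumption on the gradient. On the circle, it shares the main convergence properties of partial Fourier sums and also converges in $L^1$. On a grid, it is bounded in $\ell^p$ at a fixed sampling rate exactly when $p$ is less than the denominator of that rate.

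Several questions remain open. We do not know whether $u_M\to f$ almost everywhere for every $f\in L^2$, which would be the analogue of Carleson's theorem. We have not determined whether a suitable choice of minimizer avoids the growth for $p>q$. Finally, Lemma 4.2 relies on the sampling set being an interval, so images and the variable density patterns of [12] would require a different argument.

## References

[1] B. Adcock, N. Dexter and Q. Xu. Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging. *SIAM J. Imaging Sci.*, 14, 2021.

[2] J. J. Benedetto and W. Li. Super-resolution by means of Beurling minimal extrapolation. *Appl. Comput. Harmon. Anal.*, 48, 2020.

[3] E. J. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 67, 2014.

[4] E. J. Candès, J. Romberg and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inform. Theory*, 52, 2006.

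[5] L. Carleson and S. Jacobs. Best uniform approximation by analytic functions. *Ark. Mat.*, 10, 1972.

[6] L. Grafakos. *Classical Fourier Analysis*. Springer, third edition, 2014.

[7] M. Holler and B. Wirth. Exact reconstruction and reconstruction from noisy data with anisotropic total variation. arXiv:2207.04757, 2022.

[8] A. E. Ingham. Some trigonometrical inequalities with applications to the theory of series. *Math. Z.*, 41, 1936.

[9] J.-P. Kahane. Best approximation in $L^1(T)$. *Bull. Amer. Math. Soc.*, 80, 1974.

[10] G. G. Lorentz, M. von Golitschek and Y. Makovoz. *Constructive Approximation: Advanced Problems*. Springer, 1996.

[11] S. K. Pichorides. On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. *Studia Math.*, 44, 1972.

[12] C. Poon. On the role of total variation in compressed sensing. *SIAM J. Imaging Sci.*, 8, 2015. arXiv:1407.5339.

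[13] J. W. Siegel. Nearly optimal bounds on the Fourier sampling numbers of Besov spaces. arXiv:2508.13991, 2025.

[14] P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.*, 10, 2010.

[15] R. M. Young. *An Introduction to Nonharmonic Fourier Series*. Academic Press, 1980.

[16] A. Zygmund. *Trigonometric Series*. Cambridge University Press, third edition, 2002.
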